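# Hidden and Imitated Causal Changes: Fixed-Order Ranks at the Minimum-Information Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavioli-Akilagun, Wood and Quinzan detect changes in a causal mechanism by comparing conditional copulas, which they estimate from the ranks within groups of $k$ nearest neighbours. If the pre-change copula is piecewise polynomial, the rank distribution in groups of some fixed size reveals every change of copula. We show that this fails for a classical analytic family: the minimum-information copulas with a given non-zero Spearman correlation. For every member and every $k$, we prove two statements. First, every bounded margin-preserving change, once scaled down, can be hidden exactly from the ranks of $k$ observations by a correction on an arbitrarily small square. These copulas are therefore not finitely forcible. Second, the effect on $k$ ranks of every sufficiently small change can be reproduced exactly by changing only the law of the covariate. The second statement also holds, for generic covariate laws, in every Gaussian additive noise model with a continuous non-constant regression function. The admissible size of the changes depends on $k$ and is not quantified. The proof uses monodromy around the complex poles of the copula density.

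## 1 Introduction

When the relationship between a covariate $X$ and an outcome $Y$ is monitored over time, two kinds of error matter. A change in the mechanism producing $Y$ from $X$ may go unnoticed, or a change in the law of $X$ may be reported as a change of mechanism. Rank methods are attractive here because they ignore the scales on which the variables are measured.

Gavioli-Akilagun, Wood and Quinzan (2026), henceforth GWQ, propose such a method. Their target $Q$ is an integrated squared kernel distance between the conditional copulas of $(X,Y)$, given confounders $\boldsymbol Z$, before and after a time point. Their estimator $\hat Q$ averages a function of the ranks within groups of $k$ nearest neighbours. Their error bound tends to zero only if $k\to\infty$, whereas their experiments take $k=30$. This suggests two possible improvements. Could a better function of the same ranks detect every change with $k$ fixed, at least when the pre-change copula is simple and known? Could it also be made insensitive to the law of $X$?

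In this work we answer both questions negatively, using the copulas with densities

$$c_\theta(u,v)=a(u)a(v)e^{\theta uv},\qquad \theta\neq0 .$$

They maximise entropy subject to a given value of Spearman's correlation. The excluded value $\theta=0$ gives the independence copula, which is determined by the ranks of four observations. For every other $\theta$, no finite number of observations suffices. Moreover, covariate shifts alone produce every attainable rank distribution of order $k$ near that of $c_\theta$.

The difficulty is to exclude an unknown identity, of arbitrary order, between rank probabilities at one specified copula. We continue a hypothetical identity around the poles of $a$, first in one variable and then in the other. This reduces it to a linear differential equation for $a$, which the poles rule out.

### 1.1 Related work

Copulas are also studied as limits of permutations, under the name *permutons* (Hoppen et al., 2013; Borga et al., 2026). Rank distributions of all orders together determine a copula, and Baringhaus and Grübel (2026) base tests on this fact. Order four suffices for independence (Yanagimoto, 1970; Král' and Pikhurko, 2013), and independence has consistent rank tests of fixed order (Hoeffding, 1948; Bergsma and Dassios, 2014). The closest work to ours is Glebov et al. (2015), who prove that every piecewise polynomial copula is determined by a finite order.

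In the other direction, for each $k$ there are distinct copulas with the same rank distribution of order $k$ (Glebov et al., 2017). Garbe et al. (2023) compute the dimension of the set of attainable rank distributions. These arguments construct copulas to suit $k$, and do not decide the question for a prescribed copula. To our knowledge, no standard parametric copula was previously known not to be finitely forcible, and covariate shifts of a single mechanism were not known to attain the full dimension.

We borrow several ideas. Lovász and Szegedy (2011) relate finite forcibility of graphons to linear dependence among gradients. The basis in Section A.2 goes back to Varchenko and Gelfand (1987). Unipotent monodromy is a classical property of iterated integrals (Chen, 1977), and monodromy is used to prove the independence of polylogarithms by Minh et al. (2000). Our location of the poles follows an argument of Pólya (1918).

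### 1.2 Notation

A *law* is a probability measure on $\mathbb R^2$ with continuous marginal distribution functions. We identify a law with its distribution function and, where one exists, its density. We write $\|\cdot\|$ for the total variation norm and $C_c^\infty(S)$ for the smooth functions with compact support in $S$. All paths in $\mathbb C$ are rectifiable. Constants may depend on $\theta$.

## 2 Preliminaries

We begin with the rank quantities to be studied and the copula at which we study them.

### 2.1 Rank patterns

Consider finitely many real variables, each of type $u$ or type $v$. Among them are the coordinates of $m\ge0$ *points* $(u_i,v_i)$. The remaining variables are called *thresholds*. Ties between variables of the same type are excluded.

**Definition 2.1 (Order function).** An order function is a real function that depends only on the ordering of the type $u$ variables and the ordering of the type $v$ variables. It is *symmetric* if it is invariant under permutations of the points.

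**Definition 2.2 (Pattern law).** For a law $\mu$, let $\Pi_k(\mu)$ be the distribution of the permutation relating the two rankings of $k$ independent draws from $\mu$. A *rank functional of order $k$* is a map $P(\mu)=\int h\,\mathrm d\mu^{\otimes k}$, where $h$ is a symmetric order function of $k$ points and no thresholds. A copula $C$ is *finitely forcible* if, for some $k$, it is the only copula with pattern law $\Pi_k(C)$.

Rank functionals of order $k$ are exactly the linear functions of $\Pi_k$. The pattern law $\Pi_k(\mu)$ depends only on the copula of $\mu$, and it determines $\Pi_j(\mu)$ for $j\le k$.

### 2.2 The minimum-information copula

**Definition 2.3 (Minimum-information copula).** For $\theta\in\mathbb R$, let $C_\theta$ be the copula with density $c_\theta(u,v)=a(u)a(v)e^{\theta uv}$, where $a$ is the positive continuous function on $[0,1]$ that makes both margins uniform.

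Existence is recalled in Section A.1. The family was studied by Meeuwissen and Bedford (1997). It is also the limit of the Mallows model built on Spearman's correlation (Mukherjee, 2016).

**Definition 2.4 (Pattern integral).** For an order function $h$ with thresholds in $(0,1)$, its pattern integral is the following function of the thresholds:

$$\psi_h=\int_{[0,1]^{2m}}h\prod_{i=1}^m c_\theta(u_i,v_i)\,\mathrm du_i\,\mathrm dv_i .$$

For example, $2C_\theta(u,v)-u-v^2$ is a pattern integral with thresholds $u$ and $v$.

## 3 Methodology

We now fix the model, state the main results, and draw their consequences for estimation and testing. Proofs are in the supplementary material.

### 3.1 Problem statement

We observe $(X_i,Y_i,\boldsymbol Z_i)$ for $1\le i\le n$, with a candidate change point $\eta$. As our conclusions are negative, it is enough to work in the following submodel of GWQ.

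**Assumption 3.1 (Uninformative confounders).** The pairs $(X_i,Y_i)$ are independent, with law $\mu$ for $i\le\eta$ and law $\mu'$ for $i>\eta$. The confounders have a fixed distribution and are independent of the pairs.

Here $Q$ is the squared maximum mean discrepancy between the copulas of $\mu$ and $\mu'$. We take the kernel to be bounded and characteristic, so that $Q>0$ whenever these copulas differ. The *mechanism* is the conditional distribution of $Y$ given $X$.

**Definition 3.2 (Covariate shift and flexibility).** Let $\xi$ be a continuous function of $x$ with $\|\xi\|_\infty<1$ and $\int\xi\,\mathrm d\mu=0$. The covariate shift $\mu^\xi$ is given by $\mathrm d\mu^\xi=(1+\xi(x))\,\mathrm d\mu$; it has the same mechanism as $\mu$. We call $\mu$ *$k$-flexible* if there are $\delta,M>0$ such that every law $\nu$ with $\|\Pi_k(\nu)-\Pi_k(\mu)\|\le\delta$ admits a covariate shift satisfying

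$$\Pi_k(\mu^\xi)=\Pi_k(\nu),\qquad \|\xi\|_\infty\le M\,\|\Pi_k(\nu)-\Pi_k(\mu)\| .$$

### 3.2 Hidden and imitated changes

**Theorem 3.3 (No finite order suffices).** Let $\theta\ne0$, let $k\ge2$, and let $I\subset(0,1)$ be a non-empty open interval.

1. Let $\zeta$ be a bounded measurable function on $[0,1]^2$ whose integrals in each variable vanish. For all sufficiently small $|t|$ there is $\zeta_t\in C_c^\infty(I^2)$, with $\|\zeta_t\|_\infty=O(|t|)$, such that $c_\theta+t\zeta+\zeta_t$ is a positive copula density and
$$\Pi_k(c_\theta+t\zeta+\zeta_t)=\Pi_k(c_\theta).$$
In particular, $C_\theta$ is not finitely forcible.
2. The copula $C_\theta$ is $k$-flexible, and the shifts can be taken in $C_c^\infty(I)$.

Part 1 keeps both margins fixed, so it describes pure changes of mechanism. Part 2 shows, in particular, that an unchanged mechanism need not give an unchanged copula, contrary to Theorem 3.3 and Proposition 3.4(ii) of GWQ. Its main content is that near $C_\theta$ an unchanged mechanism places *no restriction at all* on the pattern law of order $k$.

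Both parts rest on the next result.

**Proposition 3.4 (No conditional moment identities).** Let $\theta\neq0$. Let $\psi(u,v)$ be a pattern integral, viewed as a function of one threshold of each type with the other thresholds fixed. Let $L$ be a component of the set obtained by removing the fixed type $u$ thresholds from $(0,1)$. Suppose that

$$\int_0^1c_\theta(u,v)\,\psi(u,v)\,\mathrm dv=0 \tag{1}$$

for all $u$ in a non-empty open subinterval of $L$. Then $\psi(u,v)=0$ for all $u\in L$ and all $v\in(0,1)$ other than the fixed type $v$ thresholds.

For Gaussian additive noise models, which appear throughout the experiments of GWQ, we obtain a generic version of part 2.

**Theorem 3.5 (Gaussian additive noise).** Let $\mu$ be the law of $(X,g(X)+\varepsilon)$. Suppose that $X$ has a positive density on $\mathbb R$, that $g$ is continuous and non-constant, and that $\varepsilon$ is non-degenerate Gaussian and independent of $X$.

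1. A rank functional that is constant over the covariate shifts of $\mu$ is constant over all laws.
2. Give the functions $\xi$ of Definition 3.2 the supremum norm. For all $\xi$ in a dense $G_\delta$ set, $\mu^\xi$ is $k$-flexible for every $k\ge 2$.

### 3.3 Estimation via $k$-nearest neighbours

Call a statistic *$k$-local* if it is a finite sum of bounded measurable functions, each of which depends only on

- the confounders,
- the ranks within one set of at most $k$ pre-change pairs, and
- the ranks within one set of at most $k$ post-change pairs.

This allows the sets to be selected using the confounders, and the functions to vary with $n$. The estimator $\hat Q$ with $k$ neighbours is $k$-local, since its pseudo-observations are ranks within neighbourhoods.

**Corollary 3.6 (The neighbourhoods must grow).** Grant Assumption 3.1 with $\mu=C_\theta$ and $\theta\ne0$. For all $k,r\in\mathbb N$ there is a copula $C'$, with a smooth positive density and discrepancy $Q'>0$ from $C_\theta$, such that the following holds. For all $n$ and $\eta$, every $k$-local statistic $S$ has the same first $r$ moments under $\mu'=C_\theta$ and under $\mu'=C'$. In particular,

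$$\mathbb E_{C_\theta}|S|+\mathbb E_{C'}|S-Q'|\ \ge\ Q' .$$

Thus no $k$-local estimator of $Q$ with fixed $k$ is consistent in mean, even if $\theta$ is known and $k$ is chosen accordingly.

### 3.4 Inference

**Corollary 3.7 (Rank tests).** Grant Assumption 3.1 with $\mu=C_\theta$ and $\theta\neq0$.

1. For all $n$ and $\eta$ there is $\delta>0$ with the following property. Suppose a test uses the post-change pairs only through their ranks among themselves, and has level $\alpha$ whenever $\mu'$ is a covariate shift of $C_\theta$. Then its power is at most $\alpha$ against every law with $\|\mu'-C_\theta\|\le\delta$.
2. If a rank $U$-statistic has zero first Hoeffding projection at $C_\theta$, then its second projection is a kernel of finite rank.

By contrast, the statistics of Hoeffding and of Bergsma and Dassios have second projections of infinite rank at independence.

## 4 Discussion

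The requirement $k\to\infty$ in GWQ cannot be removed by redesigning the local rank score, even for a known analytic pre-change copula arbitrarily close to independence (Corollary 3.6). Nor can a non-constant rank functional be made invariant to covariate shift (Theorem 3.5).

The results have three limitations. First, we give no bound on how the admissible size of a change decreases with $k$. Second, they concern ranks computed within each regime, and so do not cover the pooled permutation calibration of GWQ. Third, we have not decided whether Gaussian copulas with $0<|\rho|<1$ are finitely forcible.

Our proof cannot cover that whole family, because the analogue of Proposition 3.4 is false at $\rho=\sqrt3/2$. To see this, let $(X,Y)$ be standard bivariate normal with correlation $\rho$, distribution function $\Phi_2(\cdot,\cdot\,;\rho)$ and copula $C$. Put $U=\Phi(X)$, $V=\Phi(Y)$ and $\lambda=\rho/\sqrt{2-\rho^2}$. Then

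$$\mathbb E[2C(U,V)-U\mid X=x]=2\Phi_2(x,\lambda x;\lambda)-\Phi(x),\qquad \mathbb E[V^2\mid X=x]=\Phi_2\Big(\lambda x,\lambda x;\tfrac{1-\rho^2}{2-\rho^2}\Big).$$

Both derivatives have the form $2\lambda\Phi'(\lambda x)\Phi(bx)$, with $b=\sqrt{1-\lambda^2}$ and $b=\lambda/\sqrt{3-2\rho^2}$ respectively. At $\rho=\sqrt3/2$ both values are $\sqrt{2/5}$, and both functions vanish at $-\infty$. Hence $\mathbb E[2C(U,V)-U-V^2\mid U]=0$.

# SUPPLEMENTARY MATERIALS

## A Proofs

We list the external results first, then prove the auxiliary lemmas, and then the statements of Section 3. Throughout, $\theta\ne0$ and $c=c_\theta$.

### A.1 External results and definitions

**(E1) Scaling** (Knopp and Sinkhorn, 1968). A positive continuous kernel on $[0,1]^2$ can be multiplied by positive continuous functions $a(u)$ and $b(v)$ so as to have uniform margins. The factors are unique up to reciprocal constants. For a symmetric kernel we may therefore take $a=b$.

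**(E2) Blaschke condition.** The zeros $z_j$ of a non-zero bounded holomorphic function on the upper half-plane satisfy $\sum_j\operatorname{Im}z_j/(1+|z_j|^2)<\infty$.

**(E3) Jacobian criterion.** The Zariski closure of the image of a polynomial map $\mathbb R^p\to\mathbb R^N$ is irreducible. Its dimension is the maximal rank of the differential.

### A.2 Jumps of order functions

Call an order function *split* if it is a linear combination of products $h'h''$ of the following kind: $h''$ is an order function of a non-empty set of points alone, and $h'$ is an order function of the thresholds and the other points. When $m=0$, only the zero function is split. When $m\ge1$, constants are split.

Let $s$ be a threshold and $t$ a point coordinate of the same type. Define the *jump*

$$J_{s,t}h=h|_{t=s-}-h|_{t=s+}.$$

We regard it as an order function of $m-1$ points, in which the other coordinate of the point containing $t$ has become a new threshold.

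**Lemma A.1 (Non-split jumps).** If $m\ge1$ and $h$ is not split, then some $J_{s,t}h$ is not split.

*Proof.* List all the variables in any sequence. A *monomial* is a product $\prod_{t\in T}\mathbf 1\{t<p(t)\}$, where $T$ is a set of variables and the *parent* $p(t)$ is a variable of the same type listed before $t$.

The monomials form a basis of the order functions. Indeed, given the ordering of the earlier variables, any function of the position of $t$ among them is a linear combination of $1$ and the indicators $\mathbf 1\{t<s\}$. By induction the monomials span. Also, $j$ variables of one type have $j!$ monomials and $j!$ orderings.

For a given monomial, join each $t\in T$ to its parent, and join the two coordinates of each point. Call the monomial *anchored* if every point is then connected to a threshold. A monomial that is not anchored is split. Conversely, expand $h'$ and $h''$ in the monomials of their own sublists. This expresses $h'h''$ through monomials that are not anchored. Hence, for any listing, the split functions are exactly the span of the monomials that are not anchored.

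Now list the thresholds first. Let $\mathcal S$ be the set of anchored monomials with non-zero coefficient in $h$; it is non-empty. In each member of $\mathcal S$, some point coordinate has a threshold as its parent. Let $t$ be the last-listed point coordinate for which this happens in some member of $\mathcal S$, and let $s$ be that parent.

The only factor of a monomial that can compare $s$ with $t$ is $\mathbf 1\{t<s\}$. So $J_{s,t}$ annihilates every monomial without this factor. On a monomial with this factor, it deletes the factor and reassigns the children of $t$ to $s$. The result is a monomial for the inherited list. It is anchored exactly when the original is, because the other coordinate of the point has become a threshold.

This operation is injective on the members of $\mathcal S$ that contain $\mathbf 1\{t<s\}$. Indeed, by the choice of $t$, none of them has a child of $s$ listed after $t$. The former children of $t$ are thus precisely the new children of $s$ that are listed after $t$. Therefore $J_{s,t}h$ has a non-zero coefficient on an anchored monomial. ∎

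### A.3 The poles of the density

The function

$$A(z)=\int_0^1a(v)e^{\theta zv}\,\mathrm dv$$

is entire and positive on $\mathbb R$. Uniformity of the margins gives $a=1/A$ on $[0,1]$, which extends $a$ meromorphically to $\mathbb C$. Let $\mathcal Z$ be the zero set of $A$, and put

$$w(z)=|a(z)|\,(1+|e^{\theta z}|),\qquad \Sigma=\{0\le\operatorname{Re}z\le1\}.$$

**Lemma A.2 (Poles).**

1. The set $\mathcal Z$ lies in the interior of $\Sigma$.
2. Only finitely many zeros are multiple. For all large $j$ there are distinct simple zeros $z_j=2\pi ij/|\theta|+O(1)$.
3. The bound $w(z)=O(1+|z|)$ holds uniformly on $\mathbb R$ and on a sequence of circles with a common real centre and radii tending to infinity.

*Proof.* For $v\in[0,1]$ we have $(\log a)'(v)=-A'(v)/A(v)=-\theta\bar u(v)$, where $\bar u(v)=\int_0^1u\,c(u,v)\,\mathrm du\in(0,1)$. Let $z=x+iy$ with $x\notin(0,1)$ and $y\ne0$. Then $b(v)=a(v)e^{\theta xv}$ has logarithmic derivative $\theta(x-\bar u(v))$, which has constant non-zero sign. With $s=\theta y$,

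$$isA(z)=b(1)e^{is}-b(0)-\int_0^1b'(v)e^{isv}\,\mathrm dv .$$

The integral has modulus strictly less than $|b(1)-b(0)|$, which is at most $|b(1)e^{is}-b(0)|$. Hence $A(z)\ne0$. As $A$ has no real zeros, part 1 follows.

Put $\tau=\theta z$ and $E(\tau)=a(1)e^\tau-a(0)$. Two integrations by parts give, for $|\tau|\ge1$,

$$\tau A(z)=E(\tau)+O\big((1+|e^\tau|)/|\tau|\big).$$

The zeros of $E$ are simple and lie at $\tau_0+2\pi i\mathbb Z$, with $\tau_0$ real. Outside the open unit discs about them, $|E(\tau)|/(1+|e^\tau|)$ is bounded below. This follows from periodicity and from its positive limits as $\operatorname{Re}\tau\to\pm\infty$. For large $|\tau|$ outside the discs we therefore have $A(z)\neq0$ and $w(z)=O(|z|)$.

By Rouché's theorem, each distant disc contains exactly one zero, counted with multiplicity. This proves part 2. The circles $|\tau-\tau_0|=(2j+1)\pi$ avoid the discs, and $A>0$ on $\mathbb R$. This proves part 3. ∎

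### A.4 Monodromy

Fix an open interval $L\subset(0,1)$ and a base point $t_0\in L$. Consider analytic functions $\phi$ on $L$ that can be continued along every path $\gamma$ in $\mathbb C\setminus\mathcal Z$ starting at $t_0$. Write $\phi[\gamma]$ for the value at the end of the path.

For a loop $\omega$ at $t_0$, let $\Delta_\omega\phi$ be the continuation of $\phi$ around $\omega$, minus $\phi$. The operators $\Delta_\omega$ commute with differentiation, and with multiplication by functions holomorphic on $\mathbb C\setminus\mathcal Z$. A function is single-valued exactly when they all annihilate it. For $\sigma\ge0$ put

$$\ell_\sigma(\gamma)=\int_\gamma w(z)\,e^{\sigma|\operatorname{Im}z|}\,|\mathrm dz| .$$

Let $\mathcal T_{m,\sigma}(L)$ consist of those $\phi$ for which

- **(T1)** $|\phi[\gamma]|\le B(1+\ell_\sigma(\gamma))^m$ for some $B$ and all $\gamma$;
- **(T2)** every product of $m+1$ operators $\Delta_\omega$ annihilates $\phi$.

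This is a vector space. Each $\Delta_\omega$ preserves it, because $\ell_\sigma$ is additive under concatenation. By the theorems of Fubini and Morera, it is also closed under integrating a measurable family with a common constant $B$ against a finite complex measure.

**Lemma A.3 (Continuation).** Let $f_1,\dots,f_m$ be holomorphic on $\mathbb C\setminus\mathcal Z$, with $|f_i(z)|\le B_0w(z)e^{\sigma|\operatorname{Im}z|}$. Let $H$ depend only on the ordering of $t,t_1,\dots,t_m$ and some fixed thresholds outside $L$. Then

$$\phi(t)=\int_{[0,1]^m}H\prod_if_i(t_i)\,\mathrm dt_i$$

belongs to $\mathcal T_{m,\sigma}(L)$, with a constant $B$ that depends on the $f_i$ only through $B_0$. Moreover,

$$\phi[\gamma]=\int\prod_if_i(z_i)\,\nu_\gamma(\mathrm dz), \tag{2}$$

where $\nu_\gamma$ is a finite complex measure on $([0,1]\cup\gamma)^m$ that does not depend on the $f_i$.

*Proof.* We use induction on $m$. For $m=0$ the function is constant on $L$.

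Moving $t$ by $\epsilon$ changes $H$ only if some $t_i$ lies between the two positions. Configurations with two such variables contribute $O(\epsilon^2)$. Hence

$$\phi'=\sum_{i=1}^mf_i\phi_i, \tag{3}$$

where $\phi_i$ is the integral of $H|_{t_i=t-}-H|_{t_i=t+}$ against the other $m-1$ functions. By induction $\phi_i\in\mathcal T_{m-1,\sigma}(L)$.

Integrating (3) along $\gamma$ gives the continuation and (T1). Any product of $m$ operators annihilates the right side of (3), so it sends $\phi$ to a constant. This gives (T2). Iterating the integrated form of (3) writes $\phi[\gamma]$ as a finite sum of integrals of $\prod_if_i$, taken along $\gamma$ in some variables and over $[0,1]$ in the others. This is (2). ∎

**Lemma A.4 (Descent).**

1. Given a family in $\mathcal T_{m,\sigma}(L)$, not all zero, there is a product $\Gamma$ of operators $\Delta_\omega$, possibly empty, that makes every member single-valued and leaves some member non-zero.
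2. There are an integer $M_0$ and a polynomial $q$, vanishing only at multiple zeros of $A$, that depend only on $m$ and $\theta$ and have the following properties. For every single-valued $\phi\in\mathcal T_{m,\sigma}(L)$, the function $q\phi$ is entire. If $\sigma=0$, it is a polynomial of degree at most $M_0$.
3. A single-valued $\phi\in\mathcal T_{m,\sigma}(L)$ that vanishes at all simple zeros of $A$ is identically zero.

*Proof.* For part 1, take a longest product that does not annihilate the whole family. It exists by (T2).

For part 2, let $z_*$ be a zero of multiplicity $e$. Reach a nearby point $z$ by a fixed path, then an arc of a fixed small circle about $z_*$, and then a radius. Along this path, $\ell_\sigma=O(\log(1/|z-z_*|))$ if $e=1$, and $\ell_\sigma=O(|z-z_*|^{1-e})$ if $e>1$. By (T1), the singularity of $\phi$ is removable in the first case, and at worst a pole of order $m(e-1)$ in the second. Let $q$ be the product of the factors $(z-z_*)^{m(e-1)}$ over the multiple zeros. Then $q\phi$ is entire.

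A point $z$ on one of the circles of Lemma A.2 can be reached along the real axis and then along at most a quarter of the circle, with $|\operatorname{Im}|$ non-decreasing. On this path $\ell_\sigma=O((1+|z|)^2e^{\sigma|\operatorname{Im}z|})$, and the same bound holds for real $z$. With $M_0=\deg q+2m$, we obtain

$$|q(z)\phi(z)|\le B'(1+|z|)^{M_0}e^{m\sigma|\operatorname{Im}z|} \tag{4}$$

on $\mathbb R$ and on all these circles. If $\sigma=0$, Cauchy's estimates complete part 2.

For part 3, consider $q(z)\phi(z)e^{im\sigma z}(z+i)^{-M_0}$. By (4), it is uniformly bounded on the boundaries of upper half-discs that exhaust the upper half-plane. By the maximum principle it is bounded on the half-plane. It vanishes at the points $z_j$ of Lemma A.2, for which $\operatorname{Im}z_j/(1+|z_j|^2)$ has order $1/j$. By (E2) it is zero. ∎

### A.5 Proof of Proposition 3.4

Write $\psi=\psi_h$, with $m$ points. Write $h=\sum_\alpha H_\alpha H'_\alpha$ as a finite sum, where $H_\alpha$ depends on the type $u$ ordering and $H'_\alpha$ on the type $v$ ordering. Suppose that (1) holds and the conclusion fails.

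*Step 1: continuation in each variable.* For $v_i\in[0,1]$ we have $|c(z,v_i)|\le w(z)\max_{[0,1]}a$. Apply Lemma A.3 to the integrals over $u_1,\dots,u_m$, and then integrate over $v_1,\dots,v_m$. This shows that $\psi(\cdot,v)\in\mathcal T_{m,0}(L)$, with a constant independent of $v$. By (2) and Fubini's theorem,

$$\psi([\gamma],v)=\sum_\alpha\int\bigg(\int_{[0,1]^m}H'_\alpha\prod_ic(z_i,v_i)\,\mathrm dv_i\bigg)\nu_{\alpha,\gamma}(\mathrm dz). \tag{5}$$

In particular, this is a bounded measurable function of $v$.

By Lemma A.2(1), horizontal projection onto $\Sigma$ deforms any path with endpoints in $L$ into $\Sigma\setminus\mathcal Z$ without crossing $\mathcal Z$. For such a path we may therefore assume that all the $z_i$ in (5) lie in a compact subset of $\Sigma\setminus\mathcal Z$. As $0\le\operatorname{Re}z_i\le1$, for complex $y$ we have

$$|e^{\theta z_iy}|\le(1+|e^{\theta y}|)\,e^{|\theta|\,|\operatorname{Im}z_i|\,|\operatorname{Im}y|}.$$

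Thus $|c(z_i,y)|\le B_0w(y)e^{\sigma|\operatorname{Im}y|}$, with $B_0$ and $\sigma$ depending only on the path. Apply Lemma A.3 to the inner integral in (5). We conclude that

$$\psi([\gamma],\cdot)\in\mathcal T_{m,\sigma}(L') \tag{6}$$

for every component $L'$ of $(0,1)$ with the fixed type $v$ thresholds removed.

*Step 2: descent in $u$.* Apply parts 1 and 2 of Lemma A.4 to the family $\{\psi(\cdot,v)\}_v$. This gives a product $\Gamma$ such that

$$q(z)\,\Gamma\psi(z,v)=\sum_{j=0}^{M_0}z^j\chi_j(v),$$

where the $\chi_j$ do not all vanish on some component $L'$. Interpolate at $M_0+1$ points of $L$. This writes each $\chi_j$ as a finite linear combination of functions $\psi([\gamma],\cdot)$, with paths $\gamma$ ending in $L$. Hence the $\chi_j$ are bounded and measurable on $(0,1)$. By (6), they belong to $\mathcal T_{m,\sigma}(L')$ for a common $\sigma$.

Identity (1) persists under continuation, and therefore under $\Gamma$. Dividing by $a(z)$ and multiplying by $q(z)$, we get

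$$\sum_jz^j\int_0^1e^{\theta zv}a(v)\chi_j(v)\,\mathrm dv=0\qquad\text{for all }z\in\mathbb C .$$

The left side is the Laplace transform of the compactly supported distribution $\sum_j(-\theta)^{-j}\partial^j(a\chi_j\mathbf 1_{[0,1]})$. This distribution is therefore zero. Restricting it to $L'$ gives

$$\sum_j(-\theta)^{-j}(a\chi_j)^{(j)}=0 . \tag{7}$$

*Step 3: descent in $v$.* Apply Lemma A.4(1) to $\chi_0,\dots,\chi_{M_0}$ on $L'$. We obtain single-valued functions $\tilde\chi_j\in\mathcal T_{m,\sigma}(L')$, not all zero. Because $a$ is single-valued, they satisfy (7) on $\mathbb C\setminus\mathcal Z$. Let $l$ be the largest index with $\tilde\chi_l\ne0$.

Let $z_*$ be a simple zero of $A$. All the $\tilde\chi_j$ are holomorphic there by Lemma A.4(2), while $a$ has a simple pole. The coefficient of $(z-z_*)^{-l-1}$ in (7) is therefore

$$\theta^{-l}\,l!\;\tilde\chi_l(z_*)/A'(z_*).$$

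So $\tilde\chi_l$ vanishes at every simple zero of $A$. Lemma A.4(3) gives $\tilde\chi_l=0$, a contradiction. ∎

### A.6 Proof of Theorem 3.3

**Lemma A.5 (Non-vanishing).** If $h$ is symmetric and not split, then $\psi_h$ is not identically zero.

*Proof.* We use induction on $m$, allowing any number of thresholds. If $m=0$, then $\psi_h=h\neq0$.

If $m\ge1$, Lemma A.1 provides a jump $h_1=J_{s,t}h$ that is not split. It is symmetric in the remaining points. As $c$ is symmetric, we may suppose that $s$ has type $u$; call the new threshold $v$. By induction, $\psi_{h_1}$ is non-zero at some configuration of thresholds. Fix all of them except $s$ and $v$. By (3) and the symmetry of $h$,

$$\partial_s\psi_h=m\int_0^1c(s,v)\,\psi_{h_1}(s,v)\,\mathrm dv .$$

By Proposition 3.4, the right side is not identically zero in $s$. ∎

*Coordinates for pattern laws.* Let $\mathcal A_j$ be the finite-dimensional space of rank functionals of order $j$. Then $\mathcal A_1$ consists of the constants, and $\mathcal A_i\mathcal A_j\subset\mathcal A_{i+j}$. Let $\mathcal D_j$ be the span of the products in $\mathcal A_i\mathcal A_{j-i}$ for $0<i<j$. It contains $\mathcal A_{j-1}$.

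For each $2\le j\le k$, choose a basis of a complement of $\mathcal D_j$ in $\mathcal A_j$. Collect these functionals as $\boldsymbol P=(P_1,\dots,P_N)$. By induction on $j$, every element of $\mathcal A_k$ is a polynomial in $\boldsymbol P$. Conversely, $\boldsymbol P$ is linear in $\Pi_k$. Hence

$$\Pi_k(\mu)=\Pi_k(\nu)\iff\boldsymbol P(\mu)=\boldsymbol P(\nu). \tag{8}$$

Let $P$ be a non-trivial linear combination of the $P_i$, and let $j\ge2$ be the largest order occurring in it. Then $P\in\mathcal A_j\setminus\mathcal D_j$. Let $h$ be its symmetric kernel of order $j$. Regard the coordinates $(u,v)$ of the first point as thresholds, and put $\psi=\psi_h$. For bounded $\zeta$ of total integral zero, the derivative of $P$ at $c$ is

$$DP[\zeta]=j\iint\psi\,\zeta .$$

If $h$ were split, $P$ would lie in $\mathcal D_j$. So $h$ is not split, and neither is $h-\kappa$ for any constant $\kappa$. By Lemma A.5,

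$$\psi\text{ is not constant on }(0,1)^2. \tag{9}$$

*Proof of part 2.* Consider the directions $\xi(u)c(u,v)$, where $\xi\in C_c^\infty(I)$ and $\int\xi=0$. We claim that $D\boldsymbol P$ maps them onto $\mathbb R^N$.

Otherwise, some $P$ as above has zero derivative in all these directions. Then $\int_0^1c(u,v)\psi(u,v)\,\mathrm dv$ equals a constant $\kappa$ on $I$. Since $\int_0^1c(u,v)\,\mathrm dv=1$, Proposition 3.4 applies to $\psi-\kappa$ and contradicts (9).

Choose $\xi_1,\dots,\xi_N$ whose images form a basis. By the inverse function theorem, the polynomial map

$$\boldsymbol s\mapsto\boldsymbol P\Big(\big(1+\textstyle\sum_is_i\xi_i\big)c\Big)$$

has a Lipschitz local inverse on an open neighbourhood of $\boldsymbol P(c)$ in $\mathbb R^N$, which sends $\boldsymbol P(c)$ to $0$. Also, $|\boldsymbol P(\nu)-\boldsymbol P(c)|$ is at most a constant multiple of $\|\Pi_k(\nu)-\Pi_k(c)\|$. Applying the inverse to $\boldsymbol P(\nu)$ and using (8) proves part 2.

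*Proof of part 1.* Now consider the directions $\partial_u\partial_v\phi$ with $\phi\in C_c^\infty(I^2)$. Their integrals in each variable vanish. We claim that $D\boldsymbol P$ maps these onto $\mathbb R^N$ as well.

Otherwise, some $P$ as above has $\partial_u\partial_v\psi=0$ on $I^2$ in the sense of distributions. Then

$$\psi(u,v)-\psi(u,v')-\psi(u',v)+\psi(u',v')=0$$

on $I^4$. By Lemma A.3, $\psi$ is analytic on $(0,1)$ in each variable separately, so this equation extends to $(0,1)^4$. Hence $\psi(u,v)=\psi_1(u)+\psi_2(v)$ with $\psi_1,\psi_2$ analytic.

For $\phi\in C_c^\infty((0,1))$ and small $t$, consider the density $c(u+t\phi(u),v)(1+t\phi'(u))$. It arises from $c$ by an increasing transformation of the first coordinate, which leaves $P$ unchanged. Differentiating at $t=0$ gives

$$0=\iint\psi\,\partial_u(\phi c)=-\int_0^1\psi_1'(u)\phi(u)\,\mathrm du .$$

So $\psi_1$ is constant, and likewise $\psi_2$. This contradicts (9).

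Choose directions $\zeta^{(1)},\dots,\zeta^{(N)}$ of this kind whose images form a basis. The implicit function theorem gives $\boldsymbol s(t)=O(|t|)$ with

$$\boldsymbol P\Big(c+t\zeta+\textstyle\sum_is_i(t)\zeta^{(i)}\Big)=\boldsymbol P(c).$$

The perturbed density has uniform margins. It is positive for small $|t|$, because $c$ is bounded away from zero. By (8) it has the pattern law of $c$.

Finally, take $I=(0,1/2)$ and a smooth non-zero $\zeta$ supported in $(1/2,1)^2$. For small $t\ne0$, the resulting copula is smooth and differs from $C_\theta$. Since $k$ was arbitrary, $C_\theta$ is not finitely forcible. ∎

### A.7 Proof of Theorem 3.5

*Proof of part 1.* After subtracting a constant, suppose that $P$ vanishes on all covariate shifts of $\mu$. Let $h$ be its symmetric kernel, of order $j$, and let $p$ be the density of $X$. With independent copies $\varepsilon_i$ of $\varepsilon$, put

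$$\bar h(x_1,\dots,x_j)=\mathbb E\,h\big((x_i,g(x_i)+\varepsilon_i)_{i\le j}\big).$$

The map $\phi\mapsto\int\bar h\prod_i\phi(x_i)p(x_i)\,\mathrm dx_i$ is a homogeneous polynomial on the bounded continuous functions. By homogeneity it vanishes near $\phi=1$, and hence everywhere. Polarisation gives $\bar h=0$ almost everywhere.

On $\{x_1<\dots<x_j\}$ we have $\bar h=G(g(x_1),\dots,g(x_j))$. Here $G(\boldsymbol t)=\mathbb E\,H(t_1+\varepsilon_1,\dots,t_j+\varepsilon_j)$, and $H$ is the function of the second ordering obtained from $h$. As a Gaussian convolution, $G$ is real analytic. In particular $\bar h$ is continuous on this set, and so vanishes throughout it.

Choose $x<x'$ with $g(x)\ne g(x')$. By the intermediate value theorem, every strictly monotone sequence $t_1,\dots,t_j$ leading from $g(x)$ to $g(x')$, with the endpoints excluded, is attained by $g$ at some $x_1<\dots<x_j$. So $G$ vanishes on an open set, and therefore everywhere. For $\boldsymbol t$ with distinct entries, $G(\lambda\boldsymbol t)\to H(\boldsymbol t)$ as $\lambda\to\infty$. Thus $H=0$, and $h=0$ by symmetry.

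*Proof of part 2.* Fix $k$. Let $\Xi$ be the Banach space of bounded continuous $\xi$ with $\int\xi p=0$. The map $F(\xi)=\boldsymbol P(\mu^\xi)$ extends to a continuous polynomial map $\Xi\to\mathbb R^N$.

Suppose that its differential has rank less than $N$ everywhere. For a finite-dimensional subspace $W\subset\Xi$, let $V_W$ be the Zariski closure of $F(W)$. By (E3), it is irreducible of dimension less than $N$. Choose $W$ to maximise this dimension. Then $V_{W'}=V_W$ for every finite-dimensional $W'\supset W$, so $F(\Xi)\subset V_W$.

Hence some non-zero polynomial $R$ vanishes on $F(\Xi)$. By part 1, the rank functional $R(\boldsymbol P)$ vanishes on all laws. But Section A.6 shows that the range of $\boldsymbol P$ contains an open set. This is a contradiction.

Some $N\times N$ minor of $DF$, in fixed directions, is therefore a non-zero continuous polynomial on $\Xi$. It is non-zero on an open dense set. Let $\xi$ belong to this set, with $\|\xi\|_\infty<1$. For small $\xi'\in\Xi$, the law $\mu^{\xi+\xi'}$ is the covariate shift of $\mu^\xi$ by $\xi'/(1+\xi)$. The inverse function theorem and (8) now show that $\mu^\xi$ is $k$-flexible. Baire's theorem handles all $k$ at once. ∎

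### A.8 Proofs of Corollaries 3.6 and 3.7

*Corollary 3.6.* By the last paragraph of Section A.6, there is a copula $C'\ne C_\theta$, with a smooth positive density, whose pattern law of order $\max(2,rk)$ equals that of $C_\theta$. Since the kernel is characteristic, $Q'>0$.

For $j\le r$, the statistic $S^j$ is $rk$-local. Condition on the confounders. By exchangeability, the distribution of the ranks within any set of at most $rk$ post-change pairs is determined by $\Pi_{rk}(\mu')$. Thus $\mathbb E S^j$ is the same in the two cases. The displayed bound follows from equality of the means and the triangle inequality. ∎

*Corollary 3.7.* For part 1, take $k=\max(2,n-\eta)$. We have $\|\Pi_k(\mu')-\Pi_k(C_\theta)\|\le k\|\mu'-C_\theta\|$. For small $\delta$, Theorem 3.3(2) therefore supplies a covariate shift with the same pattern law as $\mu'$. The test has the same rejection probability under both.

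For part 2, write the mean of the $U$-statistic as $P=R(\boldsymbol P)$, where $R$ is a polynomial. Degeneracy says that $DP[\phi c]=0$ for every bounded $\phi$ with $\iint\phi c=0$. As $D\boldsymbol P$ is surjective on these directions, $\nabla R(\boldsymbol P(c))=0$. Consequently

$$D^2P[\phi c,\phi c]=\sum_{i,j=1}^N\partial_i\partial_jR(\boldsymbol P(c))\;DP_i[\phi c]\;DP_j[\phi c].$$

The left side is a positive multiple of the quadratic form of the second Hoeffding projection. That projection therefore has rank at most $N$. ∎
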